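\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\newcommand{\popt}{\bar p_{\mathrm{opt}}}
\newcommand{\prel}{\bar p_{\mathrm{rel}}}
\newcommand{\prd}{\bar p_{\mathrm{RD}}}

\begin{document}
\title{Nearly Tight Optimality Gaps for Co-scheduling in Multi-Task Remote Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-task remote inference, $M$ sources with limited computing power share error-free channels to serve $K$ inference tasks. The error of each task is a bounded, possibly non-monotonic function of its Age of Information (AoI). Let $\gamma$ be the discount factor and $H=1/(1-\gamma)$. The known bound on the per-task optimality gap has order at least $H^3\sqrt{M/K}$, and it decays as $1/\sqrt r$ when tasks and resources are multiplied by $r$. We give a policy, computable in expected time polynomial in $K$ and $H$, whose gap is $O(MH^{3/2}/K)$ when each feature occupies one channel. The tasks may all be different, and no non-degeneracy or mixing condition is needed. For arbitrary feature sizes, the gap of the same policy is at most $7H/r$ times the range of the weighted errors. The first bound is optimal in the worst case up to a factor $\log^3H$. For large $H$, the optimum can exceed the fluid relaxation by $\Omega(MH^{3/2}/(K\log^3H))$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy guarantees an optimality gap of smaller order than this. Both lower bounds use non-monotonic errors and unequal initial ages.
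\end{abstract}

\section{Introduction}
A receiver that tracks targets or predicts traffic from remote sensors depends on recent inputs. In the multi-task remote inference (MTRI) model of Shisher, Piaseczny, Sun, and Brinton \cite{source}, two budgets limit how recent these inputs can be. Each source can compute only a few features per slot, and all sources compete for the same channels. The error of a task is a function of its \emph{Age of Information} (AoI) \cite{kaul}, and this function need not be monotonic \cite{timely}.

Suppose that source $m$ has $k_m$ classes of $r$ tasks each, and that there are $K$ tasks in total. Let $D$ be the range of the weighted errors, $\gamma$ the discount factor, and $H=1/(1-\gamma)$. The main theorem of \cite{source} bounds the per-task optimality gap of a maximum gain first (MGF) policy by
\begin{equation}\label{eq:old}
\frac{2M\gamma DH^3+\gamma DH}{\sum_{m=1}^M\sqrt{rk_m}}\;\ge\;2\gamma DH^3\sqrt{M/K},
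\end{equation}
where the inequality is Cauchy--Schwarz. The square root comes from random fluctuations in the demand for resources. Over error-free channels, however, the AoI evolves deterministically, so a scheduler can try to make the fluctuations cancel. This raises the following question.
\begin{quote}
\textbf{\textit{How small an optimality gap can an efficient MTRI scheduler guarantee, in terms of the number of tasks, the number of sources, and the discount factor?}}
\end{quote}

\subsection{Outline and Summary of Contributions}
\begin{itemize}
\item We keep the model of \cite{source}, with error-free channels and bounded errors (Sec.~\ref{sec:model} and \ref{sec:problem}). We show that deferring an update by one slot costs at most one slot's worth of error, whatever the shape of the error function (Sec.~\ref{sec:relax}, Lemma~\ref{lem:defer}).

\item We design a \emph{round-and-defer} (RD) policy (Sec.~\ref{sec:policy}). It rounds a fluid solution and passes the resulting update requests through a priority queue. When each feature occupies one channel, its gap is $O(\gamma DMH^{3/2}/K)$ (Theorem~\ref{thm:upper}). This improves on \eqref{eq:old} by a factor of order at least $H^{3/2}\sqrt{K/M}$. For arbitrary feature sizes the gap is at most $7\gamma DH/r$, regardless of the numbers of sources and classes.

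\item We prove that $MH^{3/2}/K$ is the right worst-case order up to $\log^3H$ (Theorem~\ref{thm:lower}). This is unconditional for the distance to the fluid relaxation. For the distance from a polynomial-time policy to the true optimum, it holds unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The hard instances have non-monotonic errors and unequal initial AoIs.
\end{itemize}

\subsection{Related Works}
MTRI scheduling is a weakly coupled Markov decision process with one arm per task. For such processes, fluid policies have per-arm gap $O(1/\sqrt K)$ under broad conditions \cite{brown,zhangfrazier2,ghosh,hetero}. The analysis in \cite{source} specializes that of Brown and Zhang \cite{brown}. Gaps of $O(1/K)$ are known under non-degeneracy conditions \cite{zhangfrazier1,brown,gast}. Yan, Wang, and Ying \cite{yan} obtain $\tilde O(1/K)$ without non-degeneracy, for identical arms, one budget, a fixed horizon, and a unique fluid optimum. Hong et al.\ \cite{hong} obtain $O(1/K)$ for the average reward with several budgets, assuming identical arms, an aperiodic unichain condition, non-degeneracy, and local stability. These works allow random transitions, which we do not. In exchange, we need none of their regularity conditions.

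For deterministic separable problems, the classical tool is the Shapley--Folkman lemma \cite{aubin}. Applied here with a horizon $T\approx H\log K$, it leaves at most $(M+1)T$ tasks fractional. Silencing those tasks gives a gap of $O(DMH^2\log K/K)$. A rate close to $1/K$ is therefore within reach of that argument. Our results remove the logarithm, identify the exponent of $H$, and give a $1/r$ bound that is linear in $H$. Recharging bandits \cite{kleinberg,papa} have the same reset dynamics as AoI. The cited works prove approximation ratios for monotonic payoffs under one budget.

Several of our tools are borrowed. The queue priority is Belady's paging rule \cite{belady}. The division of the budgets follows Shmoys and Tardos \cite{shmoys} and Beck and Fiala \cite{beck}. We use partial coloring \cite{spencer} in the form proved by Reis and Rothvoss \cite{reis}. The hardness proof follows the idea of Charikar, Newman, and Nikolov \cite{cnn} of amplifying a set-splitting gap into a square-root discrepancy. What we add there is a realization of this discrepancy with time-invariant AoI errors and constant budgets.

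\section{System Model}\label{sec:model}
\subsection{Overview}
A \emph{base system} has $M$ sources and $N$ channels. Source $m$ has $k_m$ task classes and a computation budget $C_m$. All these numbers are positive integers. As in \cite{source}, we multiply the base system by an integer $r\ge1$. Each class then has $r$ tasks, the budgets become $rC_m$ and $rN$, and $K=r\sum_mk_m$. The case $r=1$ covers systems in which all tasks differ. We index tasks by $i$ and write $\mathcal K_m$ for the set of tasks of source $m$.

\subsection{Computation and Communication Model}
Set $\pi_i(t)=1$ if task $i$ is \emph{updated} in slot $t$, and $\pi_i(t)=0$ otherwise. An update uses one unit of computation at the task's source and $n_i\in\{1,\dots,N\}$ channels. The feature arrives without error one slot later. Hence the AoI satisfies $\Delta_i(t+1)=1$ if $\pi_i(t)=1$, and $\Delta_i(t+1)=\Delta_i(t)+1$ otherwise. The initial AoIs are arbitrary positive integers.

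\subsection{Inference Model}
Task $i$ has a weight $w_i\ge0$ and incurs the error $p_i(\delta)$ when its AoI is $\delta$. Tasks of one class share $w_i$, $p_i$, and $n_i$. Our only condition on the errors is that of \cite[Theorem 1]{source}.
\begin{assumption}\label{as:bounded}
There are constants $\bar p_l<\bar p_h$ with $\bar p_l\le w_ip_i(\delta)\le\bar p_h$ for all $i$ and $\delta$.
\end{assumption}
We put $D=\bar p_h-\bar p_l$ and $c_i(\delta)=(w_ip_i(\delta)-\bar p_l)/D\in[0,1]$.

\section{Scheduling Problem Formulation}\label{sec:problem}
Fix $\gamma\in(0,1)$ and $H=1/(1-\gamma)$. The cost of a possibly randomized policy $\pi$ is
\[
\bar p_\pi=\frac1K\sum_{t=0}^\infty\gamma^t\sum_i\E\big[w_ip_i(\Delta_i(t))\big].
\]
The policy is \emph{feasible} if, on every realization and for all $m$ and $t$,
\begin{equation}\label{eq:budget}
\sum_{i\in\mathcal K_m}\pi_i(t)\le rC_m,\qquad \sum_in_i\pi_i(t)\le rN.
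\end{equation}
Let $\popt$ be the infimum of $\bar p_\pi$ over feasible policies. We call a policy \emph{efficient} if, given access to the values $p_i(\delta)$, it computes its first $t$ decisions in expected time polynomial in $K$, $H$, $t$, and the bit length of the data.

\section{Problem Relaxation}\label{sec:relax}
\subsection{Fluid Relaxation}
Let $\prel\le\popt$ be the infimum of $\bar p_\pi$ when each inequality in \eqref{eq:budget} has to hold only in expectation. We approximate it on the horizon $T=\lceil H\ln(2K)\rceil$, for which $\gamma^T\le1/K$.

A \emph{pattern} is a set $P\subseteq\{0,\dots,T-1\}$ of update slots. Let $J_i(P)=\sum_{t=0}^T\gamma^tc_i(\Delta_i(t))$ be its cost for task $i$. A \emph{plan} $x$ for a set of tasks gives each task $i$ in the set a probability distribution $(x_{i,P})_P$ on patterns. It is \emph{integral} if all its entries are $0$ or $1$. Its cost, \emph{load}, and \emph{coverage} are
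\[
J(x)=\sum_{i,P}x_{i,P}J_i(P),\qquad a_x(t)=\sum_{i,P}x_{i,P}\one\{t\in P\},\qquad h_x(s,t)=\sum_{i,P}x_{i,P}\one\{P\cap[s,t]\ne\emptyset\}.
\]
We also apply these linear maps to signed vectors. For a sequence $b$, write $b[s,t]=\sum_{u=s}^tb(u)$. Every plan satisfies
\begin{equation}\label{eq:cover}
h_x(s,t)\le a_x[s,t].
\end{equation}
Let $x_U$ denote the restriction of $x$ to a set $U$ of tasks. The truncated relaxation is
\begin{equation}\label{eq:lp}
J^*=\min_xJ(x)\quad\text{s.t.}\quad a_{x_{\mathcal K_m}}(t)\le rC_m,\quad\sum_in_ia_{x_{\{i\}}}(t)\le rN\quad\text{for all }m\text{ and }t<T.
\end{equation}

Patterns of task $i$ correspond to paths from a start node to node $T$ in an acyclic network on the slots $0,\dots,T$. The arc from the start node to $t$ costs $\sum_{u=0}^t\gamma^uc_i(\Delta_i(0)+u)$. The arc from $s$ to $t>s$ costs $\sum_{u=s+1}^t\gamma^uc_i(u-s)$. Thus \eqref{eq:lp} is a linear program in $O(KT^2)$ flow variables. Path decomposition yields an optimal plan $x^*$ with $O(KT^2)$ nonzero entries.

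\subsection{The Cost of Deferring an Update}
In a general Markov decision process, changing one action can cost order $H$. For AoI, a deferral costs much less.

\begin{lemma}\label{lem:defer}
Let $s\in P$ and $P'=\big((P\setminus\{s\})\cup\{s+1\}\big)\setminus\{T\}$. Then $J_i(P')\le J_i(P)+\gamma^{s+1}$.
\end{lemma}
\begin{proof}
Let $s'$ be the least element of $P\cup\{T\}$ above $s$. The two AoI sequences agree outside the slots $s+1,\dots,s'$. In slot $s+1$, pattern $P'$ pays at most $\gamma^{s+1}$. In a slot $t$ with $s+2\le t\le s'$, it pays $\gamma^tc_i(t-1-s)$. This is at most the amount $\gamma^{t-1}c_i(t-1-s)$ that $P$ pays in slot $t-1$.
\end{proof}

\section{Scheduling Policy}\label{sec:policy}
\subsection{Round-and-Defer (RD) Policy}
We work from the primal plan $x^*$, because gain indices can lose the information needed to break ties. For example, take one source with two classes, $C_1=N=n_i=w_i=1$, and $p_i(\delta)=\one\{\delta>1\}$. Every update saves exactly $\gamma$, its optimal Lagrangian price equals this saving, and all gain indices vanish. Read literally, \cite[Algorithm 1]{source} admits only positive indices and then never transmits. So \eqref{eq:old} has to be understood with ties resolved according to a primal solution.

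A \emph{group} $g$ consists of all tasks with a given source and a given value of $n_i$. Let $k_g$ be its number of classes. If all $n_i=1$, the groups are the sources, and we set $\varepsilon=0$. Otherwise we reserve the fraction
\begin{equation}\label{eq:eps}
\varepsilon=\min\Big\{1,\ \frac4r\max\Big\{\frac1{\min_mC_m},\frac{\max_in_i}{N}\Big\}\Big\}\le\frac4r
\end{equation}
of each budget. Let $x^\emptyset$ be the plan that never updates, and put $\bar x=(1-\varepsilon)x^*+\varepsilon x^\emptyset$.

A \emph{pool} is a nonempty subset of a group. The first step gives each pool an integer quota in every slot. After that, the pools can be scheduled separately.

\begin{lemma}\label{lem:quota}
For any partition of the tasks into pools $U$, one can find in polynomial time integers $b_U(t)\ge0$, $0\le t<T$, with two properties. Updating at most $b_U(t)$ tasks of each pool $U$ in slot $t$ satisfies \eqref{eq:budget}. Moreover,
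\begin{equation}\label{eq:quota}
a_{\bar x_U}[s,t]\le b_U[s,t]+2\qquad\text{for all }0\le s\le t<T.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:quota}.\end{proof}

A pool enforces its quota with the following queue.

\begin{definition}[\textbf{Deferral queue}]\label{def:queue}
Let $x$ be a plan and $b$ a sequence of nonnegative integers. Regard each pair $(i,P)$ as a divisible piece of mass $x_{i,P}$ that makes a \emph{request} in every slot of $P$. In slot $t$, each piece with $t\in P$ becomes \emph{pending}, unless it is pending already. Then as much pending mass as possible is served, up to $b(t)$. Priority goes to the pieces whose next request after $t$ is latest, where a missing next request counts as $T$. Served mass is updated in slot $t$ and stops pending. The \emph{output} is the plan formed by the service times.
\end{definition}

At most one piece is split per slot, and none is split if $x$ is integral.

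\begin{lemma}\label{lem:queue}
The output $y$ of the deferral queue satisfies $a_y(t)\le b(t)$ for all $t$, and
\[
J(y)\le J(x)+\sum_{t=0}^{T-1}\gamma^{t+1}\max_{0\le s\le t}\big(h_x(s,t)-b[s,t]\big)^+.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:queue}.\end{proof}

A task contributes at most one to the coverage of an interval, however long the interval is. Rounding errors therefore do not build up over time. This leads to three ways of rounding a pool.

\begin{lemma}\label{lem:pool}
Let $x$ be a plan for a pool $U$. Let $b$ be a nonnegative integer sequence with $a_x[s,t]\le b[s,t]+2$ for all $0\le s\le t<T$. In expected polynomial time one can find an integral plan $y$ with $a_y\le b$ and $\E J(y)\le J(x)+\gamma H\theta$, for any one of the following values of $\theta$:
\begin{enumerate}
\item[(a)] $\theta=2$, provided that all tasks of $U$ belong to one class;
\item[(b)] $\theta=6\sqrt{|U|}$;
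\item[(c)] $\theta=\kappa_0\sqrt H$, where $\kappa_0$ is an absolute constant.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:pool}.\end{proof}

Algorithm~\ref{alg:rd} uses the best of the three methods in each group.

\begin{algorithm}[t]
\caption{Round-and-Defer Policy}\label{alg:rd}
Solve \eqref{eq:lp} and form $\bar x=(1-\varepsilon)x^*+\varepsilon x^\emptyset$\;
For each group $g$, find the least of $2k_g$, $6\sqrt{rk_g}$, and $\kappa_0\sqrt H$. If it is the first, make each class of $g$ a pool of type (a). Otherwise make $g$ a single pool of type (b) or (c), respectively\;
Compute the quotas $b_U$ of Lemma~\ref{lem:quota}\;
For each pool $U$, apply the corresponding part of Lemma~\ref{lem:pool} to $\bar x_U$ and $b_U$\;
Follow the resulting patterns in slots $0,\dots,T-1$, and take any feasible actions afterwards\;
\end{algorithm}

\subsection{Performance Analysis}
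Let $\prd$ be the cost of Algorithm~\ref{alg:rd}. Our main result holds at every system size.

\begin{theorem}\label{thm:upper}
There is an absolute constant $\kappa$ such that the following holds under Assumption~\ref{as:bounded}. For every base system, every $r\ge1$, every $\gamma\in(0,1)$, and all initial AoIs, the RD policy is feasible and efficient, and
\begin{equation}\label{eq:main}
\prd-\popt\le\prd-\prel\le\gamma DH\Big(\varepsilon+\frac1K\sum_g\min\big\{3k_g,\ 7\sqrt{rk_g},\ \kappa\sqrt H\big\}\Big).
\end{equation}
In particular,
\begin{equation}\label{eq:r}
\prd-\prel\le\frac{7\gamma(\bar p_h-\bar p_l)}{(1-\gamma)\,r}.
\end{equation}
If $n_i=1$ for all $i$, then
\begin{equation}\label{eq:K}
\prd-\prel\le\frac{\gamma(\bar p_h-\bar p_l)}{1-\gamma}\min\Big\{\frac3r,\ 7\sqrt{\frac MK},\ \frac{\kappa M}{K\sqrt{1-\gamma}}\Big\}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

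The proof of \eqref{eq:old} in \cite{source} is written for $n_i=1$, so \eqref{eq:K} is the direct comparison. Its third term gives the rate $1/K$ even when no two tasks are alike. Its first two terms bound the per-slot gap $(1-\gamma)(\prd-\popt)$ uniformly in $\gamma$. The per-slot version of \eqref{eq:old} grows as $H^2$.

For general feature sizes, \eqref{eq:r} is tight up to a constant for each $r$ and $\gamma$. Take one source with two classes, $C_1=2$, $N=r+2$, $n_i=r+1$, $w_i=1$, and $p_i(\delta)=\one\{\delta>1\}$. A feasible policy makes at most $r$ updates per slot, while the relaxation makes $r+r/(r+1)$. Hence $\popt-\prel=\gamma H/(2r+2)$.

\subsection{Lower Bounds}
The last bound in \eqref{eq:K} is also nearly the best possible.

\begin{theorem}\label{thm:lower}
There are absolute constants $\kappa'>0$ and $H_0$ such that the following holds for every $M\ge1$. Consider systems with $M$ sources, $n_i=w_i=1$, $0\le p_i\le5$, and arbitrary initial AoIs.
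\begin{enumerate}
\item[(a)] For every $H\ge H_0$ there is such a base system for which, for all odd $r$,
\[
\popt-\prel\ge\frac{\kappa'MH^{3/2}}{K\log^3H}.
\]
\item[(b)] Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient feasible policy $\pi$ satisfies
\[
\bar p_\pi-\popt\le\frac{\kappa'MH^{3/2}}{K\log^3H}
\]
on all such systems with $r=1$ and $H\ge H_0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Part (a) limits every analysis that compares a policy with the fluid relaxation. Part (b), in which $\gamma$ is part of the input, shows that a stronger relaxation would not give a better worst-case exponent for efficient policies.

\section{Conclusion}
For MTRI with error-free channels, bounded errors, and one channel per feature, an efficient policy attains a gap of $O(M/(K(1-\gamma)^{3/2}))$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this is optimal in the worst case up to a factor $\log^3(1/(1-\gamma))$. For general feature sizes, the gap in the multiplied system is $O(1/((1-\gamma)r))$. Our lower bounds leave room for better guarantees when the errors are monotonic or the initial AoIs are equal. Erasure channels are not covered by our analysis.

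\appendices
\section{Proof of Lemma~\ref{lem:quota}}\label{app:quota}
If $\varepsilon=1$, all loads vanish and we take $b_U=0$. Assume $\varepsilon<1$.

For each pool $U$, lay segments of lengths $a_{\bar x_U}(0),\dots,a_{\bar x_U}(T-1)$ end to end. Append a segment for an unconstrained dummy slot so that the total length is an integer. Cut the result into unit intervals, called \emph{tokens}. Let $z_{e,t}$ be the overlap of token $e$ with the segment of slot $t$. Then $z$ is a fractional assignment of tokens to slots. If each token counts as one update of its pool, $z$ uses at most the fraction $1-\varepsilon$ of each budget.

We will assign each token $e$ to a single slot $t$ with $z_{e,t}>0$, within the budgets. Let $b_U(t)$ be the number of tokens of $U$ assigned to $t$. The segments of the slots $s,\dots,t$ together contain at least $a_{\bar x_U}[s,t]-2$ whole tokens. All of these are assigned within $[s,t]$, which gives \eqref{eq:quota}.

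\textbf{Case 1: all $n_i=1$.} Give each token a unit supply. Join a token $e$ of source $m$ to a node $(m,t)$ whenever $z_{e,t}>0$. Join $(m,t)$ to a node $t$ with capacity $rC_m$, and join $t$ to a sink with capacity $rN$. The arcs of the dummy slot have no capacity limit. Since $z$ defines a feasible flow, an integral feasible flow exists and can be found in polynomial time.

\textbf{Case 2: general $n_i$.} Let $F$ be the set of entries of $z$ that lie in $(0,1)$, and suppose $F\ne\emptyset$. Call a budget constraint \emph{live} if it involves at least five entries of $F$. An entry occurs in at most two budget constraints, so at most $2|F|/5$ are live. A token with an entry in $F$ has at least two such entries, so there are at most $|F|/2$ such tokens.

Hence some nonzero direction supported on $F$ preserves all token sums and the left sides of all live constraints. Move along it until an entry reaches $0$ or $1$, and repeat until $F=\emptyset$. Once a constraint is not live, at most four of its entries can still change. Its left side therefore grows by at most $4\le\varepsilon rC_m$ for a computation constraint, and by at most $4\max_in_i\le\varepsilon rN$ for a channel constraint. The reserve \eqref{eq:eps} covers this growth. \hfill$\square$

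\section{Proof of Lemma~\ref{lem:queue}}\label{app:queue}
The bound $a_y\le b$ holds by construction. Let $Q(t)$ be the mass still pending after the service in slot $t$. Go through the slots in increasing order. Whenever a piece is left pending after slot $t$, apply the operation of Lemma~\ref{lem:defer} with $s=t$ to its current pattern. This turns its request pattern into its service pattern, so
\begin{equation}\label{eq:Q}
J(y)\le J(x)+\sum_{t<T}\gamma^{t+1}Q(t).
\end{equation}

Fix $t$. For $u\le t$, call a piece \emph{final at $u$} if it has no request in $(u,t]$. In slot $u$, these pieces have priority over all others. Let $q(u)$ be the mass that is final at $u$ and pending after the service in slot $u$. Then $q(t)=Q(t)$, and we set $q(-1)=0$.

Let $f(u)$ be the mass whose last request in $[0,t]$ is at $u$. A piece that is final at $u$ either belongs to this mass or was already final at $u-1$, and not both. So the final mass pending just before the service in slot $u$ is $q(u-1)+f(u)$. By the priority rule,
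\[
q(u)=\big(q(u-1)+f(u)-b(u)\big)^+.
\]
Unrolling this recursion gives $Q(t)=\max_{0\le s\le t}(f[s,t]-b[s,t])^+$. Since $f[s,t]=h_x(s,t)$, the lemma follows from \eqref{eq:Q}. \hfill$\square$

\section{Proof of Lemma~\ref{lem:pool}}\label{app:pool}
\textbf{Part (a).} By \eqref{eq:cover}, $h_x(s,t)-b[s,t]\le2$. Lemma~\ref{lem:queue} therefore gives a possibly fractional plan with load at most $b$ and cost at most $J(x)+2\gamma H$.

All tasks of $U$ have the same $c_i$, so their networks from Sec.~\ref{sec:relax} differ only in the arcs leaving the start node. Merge these networks, keeping one start node with unit supply for each task. Give node $t<T$ the capacity $b(t)$. The fractional plan defines a feasible flow of the same cost. Supplies and capacities are integers, so some minimum-cost flow is integral. It decomposes into one path per task, and these paths form $y$.

\textbf{A maximal inequality.} For a signed vector $z$, put $\|z\|_t=\max_{0\le s\le t}|h_z(s,t)|$. Let $\ell_t(P)$ be the last element of $P\cap[0,t]$, or $-1$ if there is none. Then
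\[
h_z(s,t)=\sum_{i,P}z_{i,P}\one\{\ell_t(P)\ge s\}.
\]
This is a partial sum of the entries of $z$, listed in decreasing order of $\ell_t(P)$. Suppose that $z$ has independent entries of mean $0$ and variance $1$ on a fixed set of $f$ pairs, and vanishes elsewhere. Doob's $L^2$ inequality then gives
\begin{equation}\label{eq:doob}
\E\|z\|_t\le2\sqrt f.
\end{equation}

\textbf{Part (b).} Draw one pattern per task independently according to $x$, and call the resulting integral plan $X$. Then $\E X=x$, so $\E J(X)=J(x)$. By symmetrization, $\E\|X-x\|_t\le2\E\|Z\|_t$, where $Z$ places an independent uniform sign on each of the $|U|$ drawn pairs. Conditioning on $X$ and using \eqref{eq:doob} gives $\E\|X-x\|_t\le4\sqrt{|U|}$. Also,
\[
h_X(s,t)-b[s,t]\le2+\|X-x\|_t.
\]
Now apply Lemma~\ref{lem:queue} to $X$ and use $2+4\sqrt{|U|}\le6\sqrt{|U|}$.

\textbf{Part (c).} We use the following special case of \cite[Theorem 6]{reis}, rescaled to the unit cube.
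\begin{quote}
There are an absolute constant $\kappa_1$ and a randomized polynomial-time algorithm with this property. Let $\mathcal B\subseteq\mathbb R^f$ be a symmetric convex set of standard Gaussian measure at least $1/2$. Let $\mathcal V$ be a subspace of dimension at least $f/4$, and let $x\in[0,1]^f$. The algorithm finds $z\in\mathcal V\cap\kappa_1\mathcal B$ such that $x+z\in[0,1]^f$ and at least $f/8$ coordinates of $x+z$ are $0$ or $1$.
\end{quote}
In our application $\mathcal B$ is an explicit polyhedron. The output can be checked, so we repeat the algorithm until it succeeds.

Start from $x^0=x$. At step $j$, let $F_j$ be the set of entries of $x^j$ in $(0,1)$, and put $f_j=|F_j|$ and $\tau_j=\lfloor f_j/8\rfloor$. Stop if $f_j<8$. Otherwise let $\mathcal V_j$ consist of the vectors $z$ supported on $F_j$ such that
\[
\sum_Pz_{i,P}=0\ \text{ for all }i,\qquad J(z)=0,\qquad a_z(t)=0\ \text{ for all }t<\tau_j.
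\]
At most $f_j/2$ tasks have an entry in $F_j$. Hence $\dim\mathcal V_j\ge f_j-f_j/2-1-f_j/8\ge f_j/4$. Define
\[
\mathcal B_j=\Big\{z\in\mathbb R^{F_j}:\sum_{\tau_j\le t<T}\gamma^t\|z\|_t\le4H\gamma^{\tau_j}\sqrt{f_j}\Big\}.
\]
This set is symmetric and convex. By \eqref{eq:doob} and Markov's inequality, its Gaussian measure is at least $1/2$. The quoted result gives $z^j\in\mathcal V_j\cap\kappa_1\mathcal B_j$ such that $x^{j+1}=x^j+z^j$ is a plan of the same cost and $f_{j+1}\le\frac78f_j$.

When the process stops, at most three tasks are fractional. Give each of them the cheapest pattern in its support. This raises each coverage by at most $3$ and produces an integral plan $X$ with $J(X)\le J(x)$.

Fix $t$. The steps with $\tau_j>t$ come first, and they do not change the loads in $[0,t]$. By \eqref{eq:cover}, the plan reached after these steps has coverage at most $a_x[s,t]\le b[s,t]+2$ on $[s,t]$. Accounting for the remaining steps gives
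\[
h_X(s,t)-b[s,t]\le5+\sum_{j:\,\tau_j\le t}\|z^j\|_t.
\]
Apply Lemma~\ref{lem:queue} to $X$, exchange the sums over $t$ and $j$, and use $z^j\in\kappa_1\mathcal B_j$. The output satisfies
\[
J(y)\le J(x)+\gamma H\Big(5+4\kappa_1\sum_j\gamma^{\tau_j}\sqrt{f_j}\Big).
\]
Since $\gamma\le e^{-1/H}$ and $\tau_j\ge f_j/16$, the $j$-th term of the sum is at most $\min\{\sqrt{f_j},16H/\sqrt{f_j}\}$. The $f_j$ decrease geometrically. Thus the terms with $f_j\le H$ sum to $O(\sqrt H)$, and so do the terms with $f_j>H$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Feasibility and efficiency follow from Lemmas~\ref{lem:quota} and \ref{lem:pool}.

Any policy that meets \eqref{eq:budget} in expectation induces a plan feasible for \eqref{eq:lp}. Since $c_i\ge0$,
\[
J^*\le K(\prel-H\bar p_l)/D.
\]
The cost of slot $0$ does not depend on the plan, so $J(\bar x)\le J^*+\varepsilon K\gamma H$. Let $y$ be the integral plan built by Algorithm~\ref{alg:rd}. Summing Lemma~\ref{lem:pool} over the pools gives
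\[
\E J(y)\le J(\bar x)+\gamma H\sum_g\min\{2k_g,\,6\sqrt{rk_g},\,\kappa_0\sqrt H\}.
\]
The slots after $T$ cost at most $K\gamma^{T+1}H\le\gamma H$. Hence
\[
K(\prd-H\bar p_l)/D\le\E J(y)+\gamma H.
\]
Combining these inequalities proves \eqref{eq:main} with $\kappa=\kappa_0+1$.

Inequality \eqref{eq:r} follows from $\sum_gk_g=K/r$ and $\varepsilon\le4/r$. If all $n_i=1$, then $\varepsilon=0$, there are $M$ groups, and $\sum_m\sqrt{rk_m}\le\sqrt{MK}$. This gives \eqref{eq:K}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We build a single-source system in which certain tasks can either follow a prescribed schedule or stay silent. The relaxation takes half of each option. A feasible schedule has to choose, and it pays for the imbalance that results. The symbols introduced in this appendix are local to it.

\subsection{Construction}
The input is a nonempty set $I$ of even size, \emph{labels} $\alpha_i\in\F_2^d$ for $i\in I$ with $\sum_i\alpha_i=0$, and \emph{tests} $y_0,\dots,y_{R-1}\in\F_2^d$. Superscripts denote coordinates. Put $\chi_i(y)=(-1)^{\langle\alpha_i,y\rangle}$. A \emph{prefix} of $y$ keeps its first $l$ coordinates, for some $0\le l\le d$, and sets the others to zero.

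\emph{Routes.} Choose integers $0=\sigma_0<\dots<\sigma_{4d}=O(d^2)$ whose positive differences are all distinct \cite{erdos}. Put $W=2\sigma_{4d}+1$. The differences $\sigma_a-\sigma_{a'}$ with $a\ne a'$ are then distinct modulo $W$. Rename $\sigma_1,\dots,\sigma_{4d}$ as $\sigma(l,\zeta,z)$, in lexicographic order of $l\in\{1,\dots,d\}$ and $\zeta,z\in\F_2$. The \emph{route} of $i$ for $y$ is the increasing sequence
\[
0,\qquad\sigma\Big(l,\,y^l,\,\textstyle\sum_{l'\le l}\alpha_i^{l'}y^{l'}\Big)\ \ (l=1,\dots,d),\qquad W.
\]
Let $S_i\subseteq\{1,\dots,W-1\}$ be the set of differences between consecutive terms of the routes of $i$, over all $y\in\F_2^d$.

\emph{Probes.} For $j\in\mathbb Z$, \emph{round $j$} consists of the slots $jW,\dots,(j+1)W-1$. Put $L=RW$. Each $i\in I$ is a task of the base system, called a \emph{probe}. Its \emph{nominal schedule} updates it at $jW$ plus each term of its route for $y_{j\bmod R}$, for all $j\in\mathbb Z$. Its initial AoI is the one that this schedule produces at slot $0$.

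Let $a^0(t)$ be half the number of probes with a nominal update at $t$. This is an integer. Indeed, $|I|$ is even and $\sum_i\alpha_i=0$, so for each $y$ the parity $\langle\alpha_i,y\rangle$ takes each value for an even number of probes. Call slot $t$ \emph{open} if $a^0(t)>0$.

\emph{Fillers.} Set $C_1=N=|I|/2$ and $n_i=w_i=1$. For each $0\le t<L$, add $N-a^0(t)$ \emph{filler} tasks with initial AoI $L-t$ and nominal schedule $t,t+L,t+2L,\dots$. In the multiplied system, each copy inherits the initial AoI of its base task.

\emph{Errors.} Define a holding charge $o_i$ and an update charge $\psi_i$ by
\begin{align*}
\text{probes:}\quad&o_i(\delta)=0,&\psi_i(\delta)&=\min\{L,\operatorname{dist}(\delta,S_i\cup\{0\})\},\\
\text{fillers:}\quad&o_i(\delta)=\one\{\delta>L\},&\psi_i(\delta)&=\one\{\delta\ne L\}.
\end{align*}
We turn these charges into functions of the AoI alone by potential shaping \cite{ng}. Put $V_i(0)=0$ and $V_i(\delta)=\psi_i(\delta)-1$ for $\delta\ge1$, and let
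\[
p_i(\delta)=2+o_i(\delta)+V_i(\delta)-V_i(\delta-1)/\gamma.
\]
Assume $H\ge L+1$. We have $|V_i(\delta)-V_i(\delta-1)|\le1$, $|V_i|\le L$, and $1/\gamma=1+1/(H-1)$. Hence $0\le p_i\le5$.

Since $V_i(\Delta_i(t+1)-1)=(1-\pi_i(t))V_i(\Delta_i(t))$, the discounted sum of errors telescopes. There is thus a constant $J_0$, independent of the schedule, such that
\begin{equation}\label{eq:shape}
\sum_{t\ge0}\gamma^t\sum_ip_i(\Delta_i(t))=J_0+\sum_{t\ge0}\gamma^t\lambda(t),
\end{equation}
where the sums over $i$ run over all $K$ tasks and
\[
\lambda(t)=\sum_i\big[o_i(\Delta_i(t))+\pi_i(t)\psi_i(\Delta_i(t))\big]+\Big(rN-\sum_i\pi_i(t)\Big).
\]
So $\lambda(t)$ is the sum of the charges and the idle capacity. It is nonnegative for a feasible schedule. Put $\Lambda=\sum_{t=0}^L\lambda(t)$. As $\gamma^L\ge\gamma^{H-1}\ge1/e$, the total error \eqref{eq:shape} of a feasible schedule is at least $J_0+\Lambda/e$.

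\begin{lemma}\label{lem:gadget}
The system has the following properties.
\begin{enumerate}
\item[(i)] $K\prel\le J_0$.
\item[(ii)] Let $r=1$. Suppose some $v\in\{\pm1\}^I$ has $\sum_iv_i\chi_i(y)=0$ for every prefix $y$ of every test. Then $K\popt=J_0$.
\item[(iii)] For every feasible schedule and every $\theta>0$, there is $v\in\{-r,-r+2,\dots,r\}^I$ such that $|\sum_iv_i\chi_i(y_j)|\ge\theta$ for at most $1+234\Lambda/\theta$ indices $j\in\{0,\dots,R-1\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let the fillers follow their nominal schedules. Let each probe copy follow its nominal schedule with probability $1/2$ and never update otherwise. No charge is incurred, and the expected load is $rN$ in every slot.

(ii) Let the fillers and the probes with $v_i=1$ follow their nominal schedules, and silence the other probes. The zero prefix gives $\sum_iv_i=0$. For any prefix $y$ of a test, $v$ therefore sums to zero on each of the two sets $\{i:\chi_i(y)=\pm1\}$. So exactly $a^0(t)$ probes are updated in slot $t$, and $\lambda\equiv0$.

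(iii) \emph{Step 1: the probe load is close to $ra^0$.} Consider a filler copy whose nominal slot in $[0,L)$ is $t$. Any other update in $[0,L)$ occurs at an AoI different from $L$ and is charged $1$. If it has no update in $[0,L)$, it pays a holding charge in slot $t+1\le L$. So the number of slots in $[0,L)$ where it departs from its nominal schedule is at most twice its charges in $[0,L]$.

Let $A(t)$ be the number of probe copies updated in slot $t$. The probe load, the filler load, and the idle capacity sum to $rN$. Hence
\begin{equation}\label{eq:dev}
\sum_{t=0}^{L-1}|A(t)-ra^0(t)|\le2\Lambda.
\end{equation}

\emph{Step 2: few probe copies leave their routes.} A \emph{move} of a copy of probe $i$ is a pair $s<s'$ of consecutive updates with $s'<L$. Here the last nominal update before slot $0$ counts as its first update. The move is \emph{good} if $s'-s\in S_i$ and both slots are open, and \emph{bad} otherwise.

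A move with $s'-s\notin S_i$ is charged at least $1$. By \eqref{eq:dev}, at most $2\Lambda$ probe updates in $[0,L)$ fall in slots that are not open, and each belongs to at most two moves. So there are at most $5\Lambda$ bad moves.

Call a copy \emph{irregular} in round $j$ if $[s,s']$ meets $[jW,(j+1)W]$ for one of its bad moves, and \emph{regular} otherwise. A move of length $\delta$ has $\delta<L+W$, so $\psi_i(\delta)\ge\delta-W$. It therefore meets at most $2+\delta/W\le3+\psi_i(\delta)$ of these intervals. Thus there are at most $16\Lambda$ pairs of a copy and a round in which it is irregular. For $0\le j<R$, let $E_j$ be the number of copies irregular in round $j$, plus the sum of $|A(t)-ra^0(t)|$ over that round. Then
\begin{equation}\label{eq:E}
\sum_{j=0}^{R-1}E_j\le18\Lambda.
\end{equation}

\emph{Step 3: regular copies compute parities.} The endpoints of a good move are open, so their residues modulo $W$ are among the $\sigma_a$. Because the differences are distinct modulo $W$, these residues are consecutive terms of some route of $i$, with $W$ read as $0$. The move also has length less than $W$. Two facts follow.
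\begin{itemize}
\item A good move with $s<jW\le s'$ has $s'=jW$.
\item Within round $j$, a good move from $\sigma(l-1,\cdot,z)$ with $l\le d$ ends at $\sigma(l,\zeta,z+\alpha_i^l\zeta)$ for some $\zeta$. Here position $0$ plays the role of $\sigma(0,\cdot,0)$. Since the endpoint is open, $\zeta=y_j^l$.
\end{itemize}

Call a copy \emph{awake} in round $j$ if it has an update in $[jW,L)$. Suppose a copy is regular and awake in round $j$. By the two facts, its updates in that round form a nonempty initial part of its nominal ones. They include all of the nominal ones if the copy is also awake in round $j+1$.

Let $X_i(j)$ be the number of copies of probe $i$ that are awake in round $j$. It is nonincreasing in $j$. Every regular awake copy is updated in slot $jW$, and every copy updated there is awake. Therefore
\begin{equation}\label{eq:count}
\Big|\sum_iX_i(j)-\frac{r|I|}2\Big|\le E_j.
\end{equation}

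Next let $t_z=jW+\sigma(d,y_j^d,z)$ for $z\in\F_2$. Then $a^0(t_0)-a^0(t_1)=\frac12\sum_i\chi_i(y_j)$. A copy of probe $i$ that is regular in round $j$ and awake in round $j+1$ contributes exactly $\chi_i(y_j)$ to $A(t_0)-A(t_1)$. A copy that is not awake in round $j$ contributes $0$. Any other copy contributes a number in $[-1,1]$. Hence
\begin{equation}\label{eq:parity}
\Big|\sum_i\Big(X_i(j)-\frac r2\Big)\chi_i(y_j)\Big|\le2E_j+2\|X(j)-X(j+1)\|_1.
\end{equation}

\emph{Step 4: the awake counts barely change.} Put $\eta=\theta/13$, and call round $j$ \emph{cheap} if $E_j\le\eta$. By \eqref{eq:E}, at most $234\Lambda/\theta$ rounds are not cheap. If no round is cheap, any $v$ will do. Otherwise let $j_0$ and $j_1$ be the first and last cheap rounds, and set $v_i=2X_i(j_0)-r$.

By monotonicity and \eqref{eq:count}, $\|X(j_0)-X(j_1)\|_1\le2\eta$. For a cheap round $j<j_1$, inequality \eqref{eq:parity} and monotonicity give
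\[
\frac12\Big|\sum_iv_i\chi_i(y_j)\Big|\le\|X(j_0)-X(j)\|_1+2\eta+2\|X(j)-X(j+1)\|_1\le6\eta<\frac\theta2.
\]
Only $j_1$ and the rounds that are not cheap remain.
\end{proof}

\subsection{Choice of Tests}
\begin{lemma}\label{lem:tests}
Let $q=2^\nu\ge8$. There are explicit vectors $\beta_\xi\in\F_2^{2\nu+1}$, $\xi\in\F_q$, with sum zero, and a number $R_0=\Theta(q)$, such that the following holds. Draw $R_0$ independent uniform vectors $y\in\F_2^{2\nu+1}$. With probability at least $0.9$, for every $\omega\in\mathbb R^{\F_q}$, at least $R_0/8$ of them satisfy
\begin{equation}\label{eq:anti}
\Big|\sum_\xi\omega_\xi(-1)^{\langle\beta_\xi,y\rangle}\Big|\ge\frac{\|\omega\|_2}2.
\end{equation}
\end{lemma}
\begin{proof}
Take the BCH vectors $\beta_\xi=(1,\xi,\xi^3)$. They sum to zero because $q$ is even and $\sum_\xi\xi^k=0$ for $0<k<q-1$. Any four of them are linearly independent over $\F_2$, so the signs in \eqref{eq:anti} are uniform and four-wise independent \cite{abi}.

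The sum in \eqref{eq:anti} thus has second moment $\|\omega\|_2^2$ and fourth moment at most $3\|\omega\|_2^4$. By the Paley--Zygmund inequality, \eqref{eq:anti} has probability at least $3/16$ for each $\omega$.

As a condition on the sign vector in $\mathbb R^q$, \eqref{eq:anti} describes a union of two half-spaces. These events form a class of VC dimension $O(q)$. By the Vapnik--Chervonenkis inequality \cite{vc}, a sample whose size is a large enough constant multiple of $q$ estimates all their probabilities within $1/16$, with probability at least $0.9$.
\end{proof}

\subsection{Proof of Part (a)}
Let $I=\F_q$ with the labels $\beta_\xi$, and fix $R=R_0$ tests with the property in Lemma~\ref{lem:tests}. Then $L=O(q\log^2q)$. For large $H$ we can therefore choose a power of two $q=\Omega(H/\log^2H)$ with $L+1\le H$.

Let $r$ be odd, and take any feasible schedule. Apply Lemma~\ref{lem:gadget}(iii) with $\theta=\sqrt q/2$. The entries of $v$ are odd, so $\|v\|_2\ge\sqrt q$. Lemma~\ref{lem:tests} gives $R_0/8\le1+234\Lambda/\theta$, and hence $\Lambda=\Omega(q^{3/2})$. This holds on every realization of a feasible policy. With Lemma~\ref{lem:gadget}(i), it follows that
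\[
K(\popt-\prel)=\Omega(q^{3/2})=\Omega(H^{3/2}/\log^3H).
\]

For $M$ sources, place one copy of this base system at each source and set $N=\sum_mC_m$. The channel constraint is then redundant, and the total gaps of the $M$ copies add. \hfill$\square$

\subsection{Proof of Part (b)}
We use Guruswami's hardness result for 2-2 set splitting \cite{guruswami}, in the bounded-occurrence form used in \cite{cnn}. There are constants $\rho>0$ and $B\in\mathbb N$ with the following property. Given $\mu$ sets of four elements each, with every element in at most $B$ sets, it is NP-hard to distinguish between two cases:
\begin{enumerate}
\item[(Y)] some $\pm1$ assignment to the elements sums to zero on every set;
\item[(N)] every $\pm1$ assignment has a nonzero sum on at least $\rho\mu$ sets.
\end{enumerate}
Replace the instance by two disjoint copies of itself. Now the set $I$ of elements has even size. In case (Y), negating the assignment on one copy makes it sum to zero on all of $I$ as well. We write $\mu$ for the new number of sets and assume that it is large.

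Color the sets greedily with $4B$ colors so that sets of the same color are disjoint. Let $q$ be the power of two in $(\mu,2\mu]$. Give each set its own vector from Lemma~\ref{lem:tests}, and keep one further vector $\beta_*$.

The label $\alpha_i$ has one block of $2\nu+1$ coordinates for each color. The block holds the vector of the set of that color containing $i$, or $\beta_*$ if there is no such set. In each block every vector occurs an even number of times, so $\sum_i\alpha_i=0$.

Draw $R_0$ vectors as in Lemma~\ref{lem:tests}. Place each of them in each block, with zeros in the other blocks. This gives $R=4BR_0$ tests. Build the system with $r=1$ and $H=L+1$. It can be constructed in time polynomial in $\mu$, and $\mu\le H=O(\mu\log^2\mu)$. In particular,
\begin{equation}\label{eq:size}
H^{3/2}/\log^3H=O(\mu^{3/2}).
\end{equation}

Let $v\in\{\pm1\}^I$, and let $y$ be supported on the block of one color. Then $\sum_iv_i\chi_i(y)$ is a sum of the form in \eqref{eq:anti}. The coefficient of the vector of a set of that color is the sum of $v$ over the set. The coefficient of $\beta_*$ is the sum of $v$ over the elements that lie in no set of that color. All other coefficients are zero.

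In case (Y), some $v$ makes all these coefficients vanish for every color. Each prefix of a test is supported on one block. So Lemma~\ref{lem:gadget}(ii) gives $K\popt=J_0$.

In case (N), for every $v$ some color has at least $\rho\mu/(4B)$ sets on which the sum of $v$ has absolute value at least $2$. Its coefficient vector has norm at least $\sqrt{\rho\mu/B}$. Apply Lemma~\ref{lem:gadget}(iii) with $\theta=\frac12\sqrt{\rho\mu/B}$, together with Lemma~\ref{lem:tests}. With probability at least $0.9$ over the tests, every feasible schedule has $\Lambda\ge\kappa_2\mu^{3/2}$, for an absolute constant $\kappa_2>0$.

Now suppose that an efficient policy has the guarantee in part (b). Take $M$ copies of the system as in part (a), run the policy in slots $0,\dots,L$, and compute the sum $\Lambda_{\mathrm{tot}}$ of the $M$ values of $\Lambda$. In case (Y),
\[
\E\Lambda_{\mathrm{tot}}\le e\kappa'MH^{3/2}/\log^3H\le0.1\,\kappa_2M\mu^{3/2},
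\]
where the last step uses \eqref{eq:size} and a small enough absolute constant $\kappa'$. By Markov's inequality, $\Lambda_{\mathrm{tot}}<\kappa_2M\mu^{3/2}$ with probability at least $0.9$. In case (N), this event has probability at most $0.1$.

Stopping the simulation at ten times its expected-time bound adds at most $0.1$ to the error probability. We have thus distinguished (Y) from (N) in bounded-error polynomial time, so $\mathrm{NP}\subseteq\mathrm{BPP}$. \hfill$\square$

\end{document}
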